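# Consensus learning is a majority vote with random turnout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus learning combines the predictions of $n$ classifiers by running a gossip protocol on them. One may hope that accurate learners, by being harder to persuade, can make the network compute the optimal weighted majority. We show that this fails, and determine what the network computes instead. Let every node follow its own monotone, memoryless, label-symmetric rule, with Poisson clocks, uniform sampling, and polylogarithmic sample size and running time. The decision is then asymptotically distributed as an *unweighted* vote in which nodes turn out independently, with explicit probabilities. Hence no such protocol beats the best unweighted sub-jury, and this bound is sharp. Synchronous rounds provide only one further weight. For some ensembles the optimal accuracy is close to 1, while all these protocols stay close to 1/2. The obstruction disappears if a node uses its confidence to decide how often to answer queries. For weak learners, Slush then approaches the best accuracy of any method, even against order $\sqrt n$ Byzantine nodes.

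## 1 Introduction

An ensemble of classifiers is usually combined by a server, which gives larger weights to the more accurate members. For independent members and a binary task, the optimal weights are the log-odds of the accuracies [3]. A peer-to-peer network has no server to assign such weights, and no reason to believe the accuracies that its participants claim.

Magureanu and Usher [1] proposed *consensus learning* for this setting. Each participant enters its prediction into a gossip protocol, such as Slush [2], and the consensus value is the prediction of the ensemble. They proved a jury theorem for equally accurate learners. They also let accurate nodes demand more contrary votes before changing their label, and found in simulations that this can beat the majority rule. They suggested that better local rules could bring further gains.

There is a reason to expect this approach to reach the optimum. When agents repeatedly average real numbers, an agent that moves less receives a larger weight [4, 5]. Stubbornness would thus be a private substitute for a trusted weight. This paper determines whether the same holds when nodes store and exchange only labels.

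### 1.1 Main contributions

We show that a stubborn node acts as a voter who is more likely to turn out, and who casts an ordinary vote when it does (Theorem 1). The result is non-asymptotic. It is uniform over all monotone memoryless rules, which may differ between nodes and depend on $n$.

This uniformity lets us optimise over the whole class. For every profile of accuracies, an asynchronous protocol with uniform sampling is at best as accurate as a simple majority of some subset of the learners, up to a vanishing error (Theorem 2). For weak learners we find the exact optimum of the class, with and without Byzantine nodes. We also give a modification of Slush that reaches the optimum over all methods (Theorem 3). The gap between the two can be almost as large as possible (Corollary 4.2).

### 1.2 Related works

The closest result is due to Becker and Panagiotou [6]. They found the Gaussian limit law of the winning opinion, and the law of the running time, when all nodes apply one fixed majority-type rule in synchronous rounds. For $k$-majority, Theorem 1 reproduces their law for the winner. Running times and error probabilities for identical nodes are also studied in [7, 8], and information aggregation by majority dynamics on graphs in [9]. The question of how unequal rules distribute influence does not arise in these works.

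Linearising at an unstable equilibrium is a standard technique. Our linear statistic extends the conserved quantity of the heterogeneous voter model [10], which weights nodes by their inverse update rates. The new ingredients are the identification of the protocol's noise with turnout noise, and estimates that hold for all rules at once.

Abstention by poorly informed voters is studied in [11, 12]. There it is part of the model, whereas here it emerges although every node participates. Choosing a best sub-jury of weak learners is a grouping problem of the type in [13]. The clipped weights and the attack in Theorem 3(b) follow Huber's robust test [14]. Sampling in proportion to reputation appears in [15].

### 1.3 Organisation

Section 2 gives background, and Section 3 defines the protocols and states the results. Section 4 derives the consequences of Theorem 1 for accuracy, and Section 5 concludes. The technical lemmas and the longer proofs are in Appendices A and B.

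## 2 Preliminaries

We write $\Phi$ for the standard normal distribution function. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$.

### 2.1 Jury problems

The true label is uniform on $\{-1,+1\}$. When analysing a label-symmetric rule, we take it to be $+1$. The predictions $X_1,\dots,X_n\in\{\pm1\}$ are then mutually independent, with $\mathbb E X_i=\varepsilon_i\in[0,1]$. Learner $i$ has accuracy $p_i=(1+\varepsilon_i)/2$.

**Nitzan–Paroush theorem [3].** *If all $p_i<1$, the sign of $\sum_i X_i\log\frac{p_i}{1-p_i}$, with ties broken arbitrarily, has the largest accuracy among all randomised functions of the predictions.*

A *sub-jury* is a set $S$ of learners that decides by the sign of $\sum_{i\in S}X_i$.

### 2.2 Consensus mechanisms

**Definition 2.1 (Slush with local parameters).** Node $i$ has a sample size $k_i$, an integer threshold $\alpha_i\in(k_i/2,k_i]$ and an activity $\nu_i\in(0,1]$. On waking, it acts with probability $\nu_i$. It then samples $k_i$ nodes, and changes its label if at least $\alpha_i$ of them disagree with it.

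As in [6, 7], samples are drawn with replacement. The "strong confidence" rule of [1] has a common $k$ and thresholds $\alpha_i\ge kp_i$.

**Definition 2.2 (Byzantine nodes).** An adversary selects at most $f$ nodes before the predictions are drawn. It afterwards knows the true label and the state of the network. Its nodes answer each query arbitrarily, or stay silent, in which case the querying node draws again. The *guaranteed accuracy* of a method is the infimum of its accuracy over such adversaries. Following [1], a node is *perfectly Byzantine* if it always answers with the wrong label.

We write $H$ for the set of honest nodes.

## 3 Consensus learning with local rules

### 3.1 Algorithm description

**Definition 3.1 (Local protocol).** A local protocol on $n\ge2$ nodes consists of a sample size $k$, an integer deadline $T$, a probability vector $(v_i)$, and non-decreasing functions $\varphi_i:\{0,\dots,k\}\to[0,1]$.

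Node $i$ holds a label $\sigma_i$, initially its input $x_i$. On waking it samples $k$ nodes independently from $(v_j)$. If $j$ of them disagree with it, it changes its label with probability $\varphi_i(j)$.

The *margin* is $m=\sum_i v_i\sigma_i$. The protocol *decides* $y\in\{\pm1\}$ if $ym\ge1/2$ at time $T$. It has *size* $L$ if $L$ is an integer with $L\ge\max(2,k,T,n\max_i v_i)$.

Every run that ends in consensus decides, and an undecided run counts as an error. Sampling is *uniform* if $v_i=1/n$. Definition 2.1 is a special case, since a node may ignore part of its sample. A perfectly Byzantine node has $\varphi_i\equiv0$ and the wrong input. Byzantine nodes always enter the margin with the wrong label.

On waking, node $i$ changes its label with probability $a_i(-\sigma_i m)$, where
$$a_i(t)=\mathbb E\,\varphi_i\big(\mathrm{Bin}(k,\tfrac{1+t}2)\big).$$
Only two features of this function will matter:
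$$r_i=2a_i(0),\qquad g_i=2a_i'(0).$$
The first measures how restless the node is in a tied network, and the second how strongly it follows a small lead.

We consider two schedules.

- **Asynchronous.** Nodes wake at the rings of independent rate-one Poisson clocks, as in the Markov chain of [1].
- **Synchronous.** All nodes wake at every integer time. Here we require $r_i\le1$, which every Slush rule satisfies.

**Definition 3.2 (Turnout and ballots).** The *growth rate* of the protocol is
$$\lambda=\inf\Big\{\ell>0:\ \sum_i\frac{v_ig_i}{\ell+r_i}\le1\Big\}.$$
If $\lambda>0$, the sum equals 1 at $\ell=\lambda$, and the *turnout* of node $i$ is
$$u_i=\frac{\lambda}{\lambda+r_i}.$$
Put $\kappa=0$ for the asynchronous schedule and $\kappa=\lambda/(2+\lambda)$ for the synchronous one. The *ballots* $B_i\in\{\kappa,1\}$ are independent of each other and of the inputs, with $\mathbb EB_i=u_i$.

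Non-uniform sampling can be arranged without publishing any weights.

**Definition 3.3 (Reticent Slush).** Node $i$ answers each query with a private probability $c_i$, and is otherwise silent. On waking, asynchronously, a node draws uniformly random nodes until it has $k$ answers, where $k\ge3$ is odd. It adopts the majority of these answers.

This is Slush with $v_i=c_i/\sum_jc_j$. A perfectly Byzantine node has $c_i=1$.

### 3.2 Summary of key results

**I. Arbitrary rules.** Define the imbalance of an input $x\in\{\pm1\}^n$ by
$$d(x)=\max_{\rho}\Big|\sum_{i:\,r_i\le\rho}v_ix_i\Big|.$$
For uniform sampling and independent, nearly balanced inputs, it has order $n^{-1/2}$.

**Theorem 1 (Random turnout).** *There is an absolute constant $C_0$ with the following property. Run a local protocol of size $L$ on an input $x$, and let*
$$\Delta=C_0L^9\Big(\sqrt n\,d(x)^2+\frac{\log n}{\sqrt n}\Big).$$
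*If $\lambda<1/L$, the protocol decides with probability at most $\Delta$. If $\lambda\ge1/L$, then for $y=\pm1$,*
$$\mathbb P(\text{the protocol decides }y)\le\mathbb P\Big(y\sum_iv_iB_ix_i>0\Big)+\Delta. \tag{3.1}$$

Applying (3.1) to both labels shows that its two probabilities differ by at most $\Delta+\mathbb P(\text{undecided})$. Thus a protocol that decides whp behaves like the election with ballots $B_i$ whenever $\Delta\to0$.

**II. Heterogeneous learners.** The next bound holds for every accuracy profile, even if the rules were designed with knowledge of that profile.

**Theorem 2 (Sub-jury barrier).** *Consider a local protocol of size $L$ with uniform sampling and $f\ge0$ perfectly Byzantine nodes. Its accuracy is at most*
$$\max_{w\in\mathcal W}\ \mathbb P\Big(\sum_{i\in H}w_iX_i>f\Big)+CL^9\,\frac{f^2+n\log n}{n^{3/2}},$$
*where $C$ is absolute. For the asynchronous schedule, $\mathcal W=\{0,1\}^H$. For the synchronous schedule, $\mathcal W$ is the union of the sets $\{\kappa,1\}^H$ over $\kappa\in[1/(3L),1]$.*

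**III. Weak learners and Byzantine nodes.** To compare methods in a large network, we scale the learners so that accuracies have non-trivial limits. Let $\theta:[0,1]\to[0,\infty)$ be continuous and non-increasing, and take
$$\varepsilon_i=\frac{\theta(i/n)}{\sqrt n},\qquad f=\lfloor b\sqrt n\rfloor,\qquad 0\le b<\int_0^1\theta. \tag{3.2}$$
Let $\zeta\in(0,\theta(0)]$ be the unique solution of $\int_0^1(\theta-\zeta)_+=b$. Define
$$Q_{\rm sub}=\max_{0<\beta\le1}\frac{\int_0^\beta\theta-b}{\sqrt\beta},\qquad Q_{\rm opt}=\Big(\int_0^1\min(\theta,\zeta)^2\Big)^{1/2}.$$

**Theorem 3 (Optimal accuracies).** *Assume (3.2) and let $n\to\infty$.*

*(a) Among asynchronous local protocols with uniform sampling and size at most $n^{1/20}$, the best guaranteed accuracy converges to $\Phi(Q_{\rm sub})$. It is approached by Slush with local parameters.*

*(b) No method has guaranteed accuracy above $\Phi(Q_{\rm opt})+o(1)$. This includes a trusted server that knows every $p_i$ and collects a prediction from every node. Reticent Slush with $c_i=\min(1,\theta(i/n)/\zeta)$ and $T=\lceil\log^3n\rceil$ has guaranteed accuracy $\Phi(Q_k)+o(1)$, where $Q_k\to Q_{\rm opt}$ as $k\to\infty$.*

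In (b), a node needs only its own accuracy and one public scale. It never transmits its accuracy.

## 4 Theoretical analysis

### 4.1 Why turnout appears

*Sketch of proof of Theorem 1.* Consider the asynchronous schedule. Near a tie, a lead grows like $e^{\lambda t}$, so what node $i$ says at time $t$ matters in proportion to $e^{-\lambda t}$. Without feedback, its label is a process $\sigma_i^0$ that is re-randomised at rate $r_i$. Its effective vote is
$$W_i=\int_0^\infty\lambda e^{-\lambda t}\sigma^0_i(t)\,dt.$$
If $E,E'$ are independent exponential variables of rate $\lambda$, then
$$\mathbb EW_i=x_i\,\mathbb Ee^{-r_iE}=u_ix_i,\qquad \mathbb EW_i^2=\mathbb Ee^{-r_i|E-E'|}=u_i,$$
because $|E-E'|$ is again exponential. A true weight $u_i$ would have second moment $u_i^2$. These are instead the moments of a full vote cast with probability $u_i$.

The full proof, in Appendix B.1, controls the linearisation uniformly over rules and shows that a lead, once established, is never reversed. ∎

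To show that our bounds are attained, we need protocols that do decide. For a Slush node and $J\sim\mathrm{Bin}(k_i,1/2)$, differentiation gives
$$\gamma_i:=g_i/r_i=\mathbb E[\,2J-k_i\mid J\ge\alpha_i\,].$$
Thus $\gamma_i=1$ if $k_i=1$, and $\gamma_i>1$ otherwise. Also $\gamma_i\ge\mathbb E|2J-k_i|\ge\sqrt{k_i/3}$, by Hölder's inequality with the second and fourth moments.

**Proposition 4.1.** *Fix $K$. Consider asynchronous Slush with local parameters and at most $K\sqrt n$ perfectly Byzantine nodes, of total sampling weight $v_{\rm B}$. Suppose that:*

- *all nodes have $v_i\le K/n$;*
- *honest nodes have $k_i\le K$, $\nu_i\ge1/K$ and $\varepsilon_i\le K/\sqrt n$;*
- *the honest nodes with $k_i\ge2$ have total weight at least $1/K$.*

*Then, with $T=\lceil\log^3n\rceil$, the protocol decides whp. If there are no Byzantine nodes, it is unanimous whp. Uniformly over these protocols, the accuracy is*
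$$\Phi\left(\frac{\sum_{i\in H}v_iu_i\varepsilon_i-v_{\rm B}}{\big(\sum_{i\in H}v_i^2u_i\big)^{1/2}}\right)+o(1). \tag{4.1}$$

The proof is in Appendix B.2.

### 4.2 Homogeneous case

If all nodes use the same parameters, then $u_i=1-1/\gamma$. Asynchronous Slush with $k=10$ is therefore a majority vote with turnout about 69% for $\alpha=6$, and about 79% for $\alpha=7$.

For synchronous $k$-majority we have $r_i=1$ and $\kappa=(\gamma-1)/(\gamma+1)$, so $\operatorname{Var}B_i/u_i^2=1/(\gamma^2-1)$. A label held by $n/2+a\sqrt n$ nodes wins the election with probability $\Phi(2a\sqrt{\gamma^2-1})+o(1)$. This agrees with Theorem 1.2 of [6].

### 4.3 Diversifying the base learners

*Proof of Theorem 2.* Let $A=\sum_{i\in H}\varepsilon_i$. If $A\ge f+\sqrt{2n\log n}$, Hoeffding's inequality shows that $w\equiv1$ gives probability at least $1-1/n$, and the claim follows.

Otherwise, order the nodes by $r_i$. Then $n\,d(X)\le A+f+M$, where $M$ is the largest absolute partial sum of the centred inputs. Doob's inequality gives $\mathbb EM^2\le4n$. Hence
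$$\mathbb E\,d(X)^2=O\big((f^2+n\log n)/n^2\big).$$

Now average Theorem 1 over the inputs. If $\lambda<1/L$, we are done. If not, Byzantine nodes have $r_i=0$ and so $B_i=1$. The vector $(B_i)_{i\in H}$ lies in $\mathcal W$ and is independent of the predictions. Conditioning on it gives the bound. ∎

Theorem 3(a), proved below, also says exactly when diversity helps. For $b=0$, the majority rule has limiting accuracy $\Phi(\int\theta)$. A protocol of that class can improve on it if and only if $Q_{\rm sub}>\int\theta$.

This never happens when $\theta(0)\le2\theta(1)$, since $\beta^{-1/2}\int_0^\beta\theta$ is then non-decreasing. For $\theta(t)=1-t$ it does happen, and the best protocol imitates the most accurate two thirds of the learners. In that case $Q_{\rm sub}^2/Q_{\rm opt}^2=8/9$, against $3/4$ for the majority rule.

Varying only the thresholds is more restrictive. Without Byzantine nodes, the equation for $\lambda$ reads $\sum_iv_i(1-u_i)\gamma_i=1$. With a common sample size $k$ and uniform sampling, the expected fraction of abstainers is thus at most $\sqrt{3/k}$, whatever the thresholds.

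**Corollary 4.2.** *For every $\epsilon>0$ there is a profile $\theta$ such that, with $b=0$ and $n$ large:*

- *every local protocol with uniform sampling and size at most $n^{1/20}$, under either schedule, has accuracy at most $1/2+\epsilon$;*
- *reticent Slush with a constant sample size has accuracy at least $1-\epsilon$.*

*Proof.* Take $\theta(t)=a/\sqrt{\max(t,t_0)}$. Then $Q_{\rm opt}^2=a^2(1+\log(1/t_0))$, while $\sum_{i\in S}\varepsilon_i\le2a\sqrt{|S|}$ for every set $S$, and $Q_{\rm sub}\le2a$.

If $w$ takes two values, Cauchy–Schwarz gives $\sum_i w_i\varepsilon_i\le2\sqrt2\,a\|w\|_2$. For weights in $[1/(3L),1]$, the normal approximation to $\sum_i w_iX_i$ has error $O(L/\sqrt n)$. By Theorems 2 and 3(a), both schedules have accuracy at most $\Phi(2\sqrt2\,a)+o(1)$.

Choose $a$ small, then $t_0$ small, then $k$ large, and apply Theorem 3(b). ∎

### 4.4 Byzantine tolerance

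**Lemma 4.3.** *For Slush with local parameters, and for reticent Slush, a given set of Byzantine nodes minimises the accuracy by being perfectly Byzantine.*

*Proof.* Run the perfect adversary and any other adversary with the same clocks and coins, and with the same sequence of draws for each sample. Suppose that every honest label in the first run is at most its value in the second.

In the first run, a sample ends either at a Byzantine node, giving $-1$, or at an honest node. In the latter case, the second run uses the same node. So the samples are ordered as well. Since $\alpha_i>k_i/2$, the new label is non-decreasing in the old label and in the samples. The order is therefore preserved. ∎

*Proof of Theorem 3(a).* For the upper bound, make the last $f$ nodes perfectly Byzantine and apply Theorem 2. Its error term is $o(1)$. A set $S$ of $\beta n$ learners has $\sum_{i\in S}\varepsilon_i\le\sqrt n\int_0^\beta\theta$. Along any sequence with $|S|\to\infty$, the central limit theorem gives
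$$\mathbb P\Big(\sum_{i\in S}X_i>f\Big)\le\Phi(Q_{\rm sub})+o(1).$$
If $|S|$ stays bounded, this probability is at most $1/2+o(1)$. That suffices, because $Q_{\rm sub}>0$.

For the lower bound, let $\beta$ attain $Q_{\rm sub}$. Nodes $i\le\beta n$ use $k$-majority, with $k\ge3$ odd, and activity $\nu$. They have $r_i=\nu$ and $g_i=\nu\gamma$. The other nodes use $k_i=\alpha_i=\nu_i=1$, so that $r_i=g_i=1$. Lemma 4.3 and Proposition 4.1 apply. As $n\to\infty$, the ratio $\lambda/\nu$ converges to the positive root $t$ of
$$\frac{\beta\gamma}{1+t}+\frac{1-\beta}{1+\nu t}=1.$$
This equation forces $t\le\gamma-1$, and hence $t\to\gamma-1$ as $\nu\to0$. The turnout then tends to $1-1/\gamma$ in the first group and to 0 in the second.

Finally let $k\to\infty$, so that $\gamma\to\infty$. The worst case of (4.1) over Byzantine sets tends to $\Phi(Q_{\rm sub})$. ∎

*Proof of Theorem 3(b).* Put $c=\min(1,\theta/\zeta)$. In reticent Slush, every honest turnout converges to $u=1-1/\gamma$. Lemma 4.3 and (4.1) give
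$$Q_k=\frac{u\int c\,\theta-b}{\big(u\int c^2\big)^{1/2}}.$$
Pointwise, $c\,\theta-(\theta-\zeta)_+=\zeta c^2$. As $k\to\infty$ we have $u\to1$, so $Q_k\to\zeta(\int c^2)^{1/2}=Q_{\rm opt}$.

For the converse, fix $\zeta'>\zeta$. Select each node independently with probability $(\varepsilon_i-\zeta'/\sqrt n)_+/(1+\varepsilon_i)$. If $b=0$, no node is selected. If $b>0$, the expected number is $(\int(\theta-\zeta')_++o(1))\sqrt n$, and this integral is less than $b$. So whp at most $f$ nodes are selected.

Let each selected node act as an honest node whose prediction is wrong. Any method then sees independent predictions with biases $\min(\varepsilon_i,\zeta'/\sqrt n)$. By the Nitzan–Paroush theorem and the central limit theorem, its accuracy is at most $\Phi(\|\min(\theta,\zeta')\|_2)+o(1)$. Let $\zeta'\downarrow\zeta$. ∎

## 5 Conclusions and outlook

In memoryless asynchronous gossip, a node's weight is set by how often it is heard, and its update rule sets only its turnout. Local thresholds can therefore remove weak learners, but cannot weight the remaining ones. Adjusting the probability of answering does produce weights, and gives the optimal Byzantine trade-off for weak learners.

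Our error terms are additive. They do not compare error exponents when all reasonable methods are almost always correct, and finding the best exponent of a local protocol remains open. Other open directions are tasks with more than two labels, non-monotone rules, and protocols with counters, such as Snowball [2].

## Appendix A. Local protocols near a tie

We use three standard results.

- **Freedman's inequality [16].** Suppose a martingale $M$ starts at 0, has increments bounded by $R$, and has total conditional variance at most $V$. Then $\mathbb P(|M|\ge a)\le2\exp\big(-a^2/(2V+2Ra/3)\big)$.
- **Berry–Esseen theorem [17].** Let $S$ be a sum of independent centred variables bounded by $R$, with variance $V$. The distribution function of $S/\sqrt V$ is within $O(R/\sqrt V)$ of $\Phi$.
- **Lindeberg's bound [17].** For the same $S$ and a standard normal $G$, we have $|\mathbb E\psi(S)-\mathbb E\psi(\sqrt VG)|=O(RV\|\psi'''\|_\infty)$.

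### A.1 Linearisation

**Lemma A.1.** *The function $a_i$ is non-decreasing, $0\le g_i\le kr_i$, and*
$$|2a_i(t)-r_i-g_it|\le r_ik^2t^2\qquad\text{for }|t|\le1/k.$$

*Proof.* Monotonicity follows from that of $\varphi_i$. The function $2a_i$ is a combination of the polynomials $(1+t)^j(1-t)^{k-j}$, with non-negative coefficients of sum $r_i$. Each polynomial has linear coefficient $2j-k\le k$. Its terms of higher order total at most $e^{k|t|}-1-k|t|\le k^2t^2$ in absolute value. ∎

In particular, $r_i\le2$ and $\lambda\le\sum_iv_ig_i\le2L$.

We treat both schedules through a chain with time step $h$, in which every node wakes independently with probability $h$ at each step. It runs for $N=L/h$ steps. The synchronous schedule is $h=1$.

For the asynchronous schedule, take $h=n^{-3}$. One step can be coupled with the Poisson process over a time interval of length $h$, with failure probability $O(n^2h^2)$. The whole coupling thus fails with probability $O(L/n)$. In both cases $0\le hr_i\le1$.

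With $t$ now counting steps, write
$$\sigma_i(t+1)=\sigma_i(t)+h\,b_i(\sigma_i(t),m(t))+\xi_i(t),\qquad b_i(\sigma,m)=-2\sigma\,a_i(-\sigma m).$$
Given the past, the $\xi_i(t)$ are independent and centred, bounded by 2, and of variance at most $4h$. The drift $b_i$ is non-decreasing in $m$. By Lemma A.1,
$$|b_i(\sigma,m)-g_im+r_i\sigma|\le r_ik^2m^2\qquad(|m|\le1/k). \tag{A.1}$$

For deterministic coefficients $|c_{i,j}|\le1$ and $t\le N$, Freedman's inequality with $R=2L/n$ and $V=4L^2/n$ gives
$$\mathbb P\Big(\Big|\sum_{j<t}\sum_iv_ic_{i,j}\xi_i(j)\Big|>12L\sqrt{\tfrac{\log n}n}\Big)\le2n^{-6}. \tag{A.2}$$

Fix the input $x$, and set
$$\delta=2d(x)+24L\sqrt{\tfrac{\log n}{n}},\qquad\eta=12L\delta,\qquad\omega=L^8\Big(\sqrt n\,d(x)^2+\frac{\log n}{\sqrt n}\Big).$$
Thus $\Delta=C_0L\omega$. We assume $\Delta\le1$, since Theorem 1 is otherwise trivial. For large $C_0$, this implies $\sqrt n\ge L$ and $\delta^2\le1152/(C_0L^8)$. Consequently
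$$L^2\eta^2\le\delta/2,\qquad L\eta<1/2,\qquad \eta\sqrt n\ge L^2,\qquad L^4\eta^2\sqrt n=O(\omega). \tag{A.3}$$

### A.2 Leaving the tie

Let $\tau$ be the first step at which $|m|>\eta$.

**Lemma A.2.** *The following holds on an event of probability at least $1-1/n$.*

1. *If $\lambda<1/L$, then $\tau>N$.*
2. *If $\lambda\ge1/L$ and $\tau\le N$, let $y$ be the sign of $m(\tau)$. Then $y\sum_iv_iu_i\sigma_i(\tau)\ge\delta$, and $y\,m(t)\ge\eta/4$ for all $\tau\le t\le N$.*

*Proof.* Put $\ell=\max(\lambda,1/L)$ and $\pi_i=v_ig_i/(\ell+r_i)$. Then $\sum_i\pi_i\le1$, with equality in case 2. In this proof, write $u_i=\ell/(\ell+r_i)$ in both cases.

*The part without feedback.* Define
$$F_i(t)=(1-hr_i)^tx_i+\sum_{j<t}(1-hr_i)^{t-1-j}\xi_i(j).$$
If $c$ is non-increasing with values in $[0,1]$, summation by parts gives $|\sum_iv_ic(r_i)x_i|\le d(x)$. Both $(1-hr_i)^t$ and $u_i(1-hr_i)^t$ are such functions of $r_i$. By (A.2), outside an event of probability $4Nn^{-6}\le1/n$,
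$$\Big|\sum_iv_iF_i(t)\Big|\le\frac\delta2,\qquad\Big|\sum_iv_iu_iF_i(t)\Big|\le\frac\delta2\qquad(t\le N).$$
The rest of the proof is deterministic.

*The feedback.* Let $\bar m$ be $m$ clipped to $[-\eta,\eta]$. Define $w_i(0)=0$ and
$$w_i(t+1)=(1-hr_i)w_i(t)+h(\ell+r_i)\bar m(t).$$
Iterating (A.1), and using $\sum_jhr_i(1-hr_i)^j\le1$, we get for $t\le\tau\wedge N$
$$\Big|\sigma_i(t)-F_i(t)-\frac{g_iw_i(t)}{\ell+r_i}\Big|\le k^2\eta^2\le\frac\delta2.$$
Therefore, at these steps,
$$\Big|m-\sum_i\pi_iw_i\Big|\le\delta,\qquad\Big|\sum_iv_iu_i\sigma_i-\sum_i\pi_iu_iw_i\Big|\le\delta. \tag{A.4}$$

If $m\ge-\eta$, monotonicity gives $b_i(\sigma,m)\ge b_i(\sigma,\bar m)$. One side of the estimate thus survives beyond $\tau$:
$$m(t)\ge\sum_i\pi_iw_i(t)-\delta\qquad\text{if }t\le N\text{ and }m(j)\ge-\eta\text{ for all }j<t. \tag{A.5}$$

*Case 1.* Let $W=\max_i|w_i|$. Before $\tau\wedge N$, (A.4) gives $W(t+1)\le(1+h/L)W(t)+3h\delta$. Hence $W(\tau\wedge N)\le3(e-1)L\delta$. It follows that $|m(\tau\wedge N)|\le7L\delta<\eta$, so $\tau>N$.

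*Case 2.* Before $\tau$ we have
$$w_i(t+1)=h\lambda m(t)+\big[(1-hr_i)w_i(t)+hr_im(t)\big].$$
The first term is common to all $i$. By (A.4), the bracket lies between $\min_jw_j(t)-2h\delta$ and $\max_jw_j(t)+2h\delta$. Thus $\max_iw_i-\min_iw_i$ grows by at most $4h\delta$ per step, and is at most $4L\delta$ at step $\tau$.

By symmetry, take $y=1$. Then (A.4) gives $w_i(\tau)\ge\eta-\delta-4L\delta\ge\eta/2$ for every $i$. Since $u_i\ge1/(3L)$, it also gives
$$\sum_iv_iu_i\sigma_i(\tau)\ge\frac{\eta}{6L}-\delta=\delta.$$

Now let $\tau\le t\le N$. Suppose that all $w_i(t)\ge\eta/2$, and that $m(j)\ge-\eta$ for $j<t$. By (A.5), both $m(t)$ and $\bar m(t)$ are at least $\eta/2-\delta\ge\eta/4$. Moreover,
$$w_i(t+1)\ge\frac\eta2+h\Big(\frac{\lambda\eta}2-(\lambda+r_i)\delta\Big)\ge\frac\eta2,$$
because $\lambda+r_i\le3L\lambda$. Induction completes the proof. ∎

### A.3 One step near the tie

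Assume $\lambda\ge1/L$. Set $\Lambda=1+h\lambda$ and $\kappa_h=h\lambda/(2+h\lambda)$, and define
$$s^2=\sum_iv_i^2(1-u_i)(u_i-\kappa_h),\qquad z=\frac1s\sum_iv_iu_i\sigma_i.$$
The definitions give three identities:
$$\sum_iv_iu_ig_i=\lambda,\qquad u_ir_i=\lambda(1-u_i),\qquad u_i-\kappa_h=\frac{u_i(2-hr_i)}{2+h\lambda}. \tag{A.6}$$

The third shows that $u_i-\kappa_h\ge1/(9L^2)$. The first two, with $g_i\le Lr_i$, show that $\sum_iv_i(1-u_i)\ge1/L$. Cauchy–Schwarz then gives $\sum_iv_i^2(1-u_i)\ge1/(L^2n)$. Hence
$$\frac1{3L^2\sqrt n}\le s\le\sqrt{L/n}. \tag{A.7}$$

**Lemma A.3.** *Let $\psi$ have bounded derivatives of orders one to three. From a state with $|m|\le\eta$, let $z'$ be the value of $z$ after one step. Then, for a standard normal $G$,*
$$\mathbb E\psi(z')=\mathbb E\psi\big(\Lambda z+\sqrt{\Lambda^2-1}\,G\big)+O_\psi(h\omega).$$

*Proof.* *Mean.* By (A.6),
$$\sum_iv_iu_i(g_im-r_i\sigma_i)=\lambda m-\lambda\sum_iv_i(1-u_i)\sigma_i=\lambda sz.$$
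With (A.1) and (A.7), this gives $\mathbb Ez'=\Lambda z+O(hL^4\eta^2\sqrt n)$.

*Variance.* Node $i$ changes its label with probability $\frac{hr_i}2(1+O(L\eta))$. Since $hr_i\le1$, its new label has variance $hr_i(2-hr_i)(1+O(L\eta))$. By (A.6),
$$u_i^2\,hr_i(2-hr_i)=(\Lambda^2-1)(1-u_i)(u_i-\kappa_h).$$
Thus $\operatorname{Var}z'=(\Lambda^2-1)(1+O(L\eta))$, where $\Lambda^2-1\le6hL^2$.

*Normal approximation.* The variable $z'-\mathbb Ez'$ is a sum of independent terms bounded by $2v_i/s\le6L^3/\sqrt n$. By Lindeberg's bound, replacing it with a normal variable costs $O_\psi(hL^5/\sqrt n)$.

Changing the mean of a normal variable by $e_1$ and its variance by $e_2$ changes the expectation of $\psi$ by at most $|e_1|\|\psi'\|_\infty+|e_2|\|\psi''\|_\infty/2$. The total error is therefore
$$O_\psi\big(h(L^4\eta^2\sqrt n+L^3\eta+L^5/\sqrt n)\big),$$
which is $O_\psi(h\omega)$ by (A.3). ∎

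## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

If $\lambda<1/L$, the claim follows from Lemma A.2(1), since $\eta<1/2$. Assume then that $\lambda\ge1/L$, and by symmetry that $y=1$.

For $\psi=\Phi$ we have the exact identity
$$\mathbb E\,\Phi\big(\Lambda z+\sqrt{\Lambda^2-1}\,G\big)=\Phi(z).$$
Summing Lemma A.3 over the at most $L/h$ steps before $\tau\wedge N$ gives
$$\mathbb E\,\Phi(z(\tau\wedge N))=\Phi(z(0))+O(L\omega).$$

Suppose that the event of Lemma A.2 holds and the protocol decides $+1$. Then $\tau\le N$. Also $m(\tau)>0$, since otherwise the margin would remain negative. Hence $z(\tau)\ge\delta/s\ge2\sqrt{\log n}$, and $\Phi(z(\tau))\ge1-1/n$. It follows that
$$\mathbb P(\text{decides }+1)\le\mathbb E\,\Phi(z(\tau\wedge N))+\frac2n\le\Phi(z(0))+O(L\omega).$$

A variable with values in $\{\kappa,1\}$ and mean $u_i$ has variance $(1-u_i)(u_i-\kappa)$. So $\sum_iv_iB_ix_i$ has mean $s\,z(0)$. Its variance is $s^2$ in the synchronous case. In the asynchronous case it is $s^2(1+O(L^2/n^3))$, because $\kappa_h\le L/n^3$ and $u_i\ge1/(3L)$.

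The centred summands are bounded by $L/n$. The Berry–Esseen theorem and (A.7) give
$$\mathbb P\Big(\sum_iv_iB_ix_i>0\Big)=\Phi(z(0))+O(L^3/\sqrt n).$$
All errors, including that of the time discretisation, are $O(L\omega)$ with absolute constants. Taking $C_0$ large proves (3.1). ∎

### B.2 Proof of Proposition 4.1

Constants may now depend on $K$. Take $L=T$ and $n$ large.

There are finitely many pairs $(k_i,\alpha_i)$, and $v_{\rm B}=O(n^{-1/2})$. Hence $\sum_{i\in H}v_i\gamma_i$ exceeds 1 by a positive constant, and the honest $r_i$ are bounded below. So $\lambda$ and all $u_i$ are bounded below.

As in the proof of Theorem 2, $\mathbb E\,d(X)^2=O(1/n)$. Thus whp $d(X)\le\log n/\sqrt n$. Fix such an input. Then $\Delta=o(1)$.

*Step 1: the tie is broken.* Let $\psi(z)=\log(1+z^2)$. The Gaussian step in Lemma A.3 is the transition over time $\log\Lambda$ of the diffusion with generator $\partial_z^2+z\partial_z$. We have
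$$\psi''+z\psi'=\frac{2(1+z^4)}{(1+z^2)^2}\ge1.$$
Before $\tau$, each step therefore increases $\psi(z)$ in conditional expectation by at least $\log\Lambda-O(h\omega)\ge h\lambda/2$. By (A.7), $0\le\psi(z)=O(\log n)$. Hence $h\,\mathbb E(\tau\wedge N)=O(\log n)$.

By Markov's inequality and Lemma A.2, whp there is a label $y$ with $ym\ge\eta/4$ from time $\log^2n$ until $T$. We write the next steps for $y=1$. They are identical for $y=-1$.

*Step 2: the lead grows.* For honest $i$ and $0<\mu<1$, set
$$R_i=a_i(\mu)+a_i(-\mu),\qquad\rho_i(\mu)=\frac{a_i(\mu)-a_i(-\mu)}{R_i}.$$
Then $b_i(\sigma,\mu)=R_i(\rho_i(\mu)-\sigma)$, and $R_i\ge r_i/2$ is bounded below.

The ratio $a_i(\mu)/a_i(-\mu)$ is a weighted average, with positive weights, of $\big(\frac{1+\mu}{1-\mu}\big)^{2j-k_i}$ over $\alpha_i\le j\le k_i$. Thus $\rho_i(\mu)\ge\mu$, strictly if $k_i\ge2$. Also $\rho_i'(0)=\gamma_i$. Fix a small $q_0\in(0,1/2)$. By compactness, there is $c>0$ such that
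$$\sum_{i\in H}v_i\rho_i(\mu)\ge(1+2c)\mu\qquad(0<\mu\le1-q_0).$$

Fix $\mu\in[\eta/4,1-q_0]$ and a step $t_0$. Suppose that $m\ge\mu$ from $t_0$ until $N$. By monotonicity of the drift, for $t_0\le t\le N$,
$$\sigma_i(t)\ge\rho_i(\mu)-2(1-hR_i)^{t-t_0}+\sum_{t_0\le j<t}(1-hR_i)^{t-1-j}\xi_i(j).$$
After time $O(\log n)$, the second term is at most $1/n$ in size. By (A.2), except on an event of probability $O(L/n^3)$, all later steps satisfy
$$m\ge(1+2c)\mu-v_{\rm B}-\frac1n-\delta\ge(1+c)\mu.$$
The last inequality holds because $v_{\rm B}+1/n+\delta=o(\eta)$.

Apply this to $O(\log n)$ successive deterministic pairs $(\mu,t_0)$. Whp, $m\ge1-q_0$ from a time $t_1=O(\log^2n)$ until $T$. In particular, the protocol decides.

*Step 3: unanimity.* Suppose that there are no Byzantine nodes, and return to continuous time. Let $q=(1-m)/2$ and $Y=\sum_{i:\sigma_i=-1}v_i/\nu_i$. Then $q\le Y\le Kq$.

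A node holding $-1$ changes its label at rate at least $\nu_i(1-Kq)$. A node holding $+1$ does so at rate $\nu_iq$ if $k_i=1$, and at rate at most $\nu_iK^2q^2$ otherwise. For $q\le q_0$, with $q_0$ small enough, the drift of $Y$ is at most
$$-q(1-Kq)+(1-1/K)q+K^2q^2\le-\frac{q}{2K}\le-\frac{Y}{2K^2}.$$

Kill the process if $q>q_0$ at some time in $[t_1,T]$, which whp does not happen. For the killed process, $\mathbb E\,q(t)\le Ke^{-(t-t_1)/(2K^2)}$. After a further time $O(\log n)$, the expected number of all later samples that show $-1$ is $o(1)$. Whp every node acts within another $O(\log n)$ time units, and then all nodes hold $+1$.

*Step 4: accuracy.* Since the protocol decides whp, Theorem 1 shows that its accuracy is $\mathbb P(\sum_iv_iB_iX_i>0)+o(1)$, where Byzantine nodes have $B_iX_i=-1$.

The summands are independent and of size $O(1/n)$. Their sum has mean $\sum_{i\in H}v_iu_i\varepsilon_i-v_{\rm B}$. Its variance is $(1+o(1))\sum_{i\in H}v_i^2u_i$, which has order $1/n$. The Berry–Esseen theorem gives (4.1). ∎

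## References

[1] H. Magureanu and N. Usher, "Consensus learning: A novel decentralised ensemble learning paradigm," arXiv:2402.16157, 2024.

[2] Team Rocket, M. Yin, K. Sekniqi, R. van Renesse and E. G. Sirer, "Scalable and probabilistic leaderless BFT consensus through metastability," arXiv:1906.08936, 2019.

[3] S. Nitzan and J. Paroush, "Optimal decision rules in uncertain dichotomous choice situations," *International Economic Review* 23, 1982.

[4] M. H. DeGroot, "Reaching a consensus," *Journal of the American Statistical Association* 69, 1974.

[5] J. Becker, D. Brackbill and D. Centola, "Network dynamics of social influence in the wisdom of crowds," *PNAS* 114, 2017.

[6] J. Becker and K. Panagiotou, "Limit laws for consensus protocols on the complete graph," arXiv:2605.19131, 2026.

[7] I. Amores-Sesar, C. Cachin and P. Schneider, "An analysis of Avalanche consensus," arXiv:2401.02811, 2024.

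[8] J. Cruise and A. Ganesh, "Probabilistic consensus via polling and majority rules," arXiv:1311.4805, 2013.

[9] E. Mossel, J. Neeman and O. Tamuz, "Majority dynamics and aggregation of information in social networks," *Autonomous Agents and Multi-Agent Systems* 28, 2014.

[10] N. Masuda, N. Gibert and S. Redner, "Heterogeneous voter models," arXiv:1003.0768, 2010.

[11] J. C. McMurray, "Aggregating information by voting: The wisdom of the experts versus the wisdom of the masses," *Review of Economic Studies* 80, 2013.

[12] J. Karge, "Learning when to abstain: Jury theorems for epistemic filtering," arXiv:2602.22413, 2026.

[13] D. R. Cox, "Note on grouping," *Journal of the American Statistical Association* 52, 1957.

[14] P. J. Huber, "A robust version of the probability ratio test," *Annals of Mathematical Statistics* 36, 1965.

[15] S. Müller, A. Penzkofer, B. Kuśmierz, D. Camargo and W. J. Buchanan, "Fast probabilistic consensus with weighted votes," arXiv:2006.00928, 2020.

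[16] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability* 3, 1975.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Sections 5.2 and 11.5.
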